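# On Imputation and 2SLS Inference with Many Weak Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farbmacher and Kann (2019) obtain the limiting distribution of two-stage least squares with an imputed endogenous regressor when the instruments are strong and few. We allow many weak instruments, possibly more than there are complete cases, and a missing rate that tends to one. Let $\mu^2$ be the instrument strength in the complete cases and $\kappa$ their total leverage in the full sample. For a nonzero effect, we construct an asymptotically normal estimator with heteroskedasticity robust standard errors under the strength condition $\mu^2/\sqrt{1+\kappa}\to\infty$. This condition is necessary for uniform consistency, whatever the instrument matrix and the missing pattern. In balanced designs with normal homoskedastic errors, a second step attains the exact local minimax bound.

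## 1 Introduction

An endogenous regressor is often recorded for only part of a sample in which the outcome and the instruments are always observed. One can then drop the incomplete cases, or impute the regressor and apply two-stage least squares (2SLS). McDonough and Millimet (2017) study the bias of the second approach. Farbmacher and Kann (2019), henceforth FK, prove asymptotic normality under regression imputation and give a robust variance estimator. They hold the number of instruments $L$ and the first stage fixed, and keep the missing rate $p$ away from one.

Two strands of work are close to ours. The first develops efficient estimators for incomplete data under strong identification (Chaudhuri and Guilkey, 2016; Muris, 2020; Cosma et al., 2026). The second allows many weak instruments. With complete data, jackknife estimators are asymptotically normal if the strength $\mu^2$ satisfies $\mu^2/\sqrt L\to\infty$ (Chao et al., 2012), and this condition cannot be weakened (Mikusheva and Sun, 2022). Zhao et al. (2020) and Ye et al. (2021) use the same condition for two independent samples of comparable size; see also Tse (2026). Other recent two-sample results include those of Schur et al. (2026) on sample splitting with many instruments and of Kasenally et al. (2026) for fixed $L$.

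We show that, for a nonzero effect, the incomplete cases replace $L$ in this condition by $\kappa$, the sum of the full-sample leverages of the complete cases. Under random deletion $\kappa$ has mean $(1-p)L$. The strength requirements for valid normal inference then compare as follows.

| Method | Requirement |
|---|---|
| Regression imputation (Corollary 1) | $\mu^2\gg L^2$ |
| Jackknife on the complete cases | $\mu^2\gg\sqrt L$ |
| This paper, nonzero effect (Proposition 3) | $\mu^2\gg\sqrt{1+(1-p)L}$ |

The last requirement is sharp. It is of smaller order than the second when $p\to1$ and $L\to\infty$. For fixed $p$ the gain appears in the variance, whose many-instrument term is multiplied by $1-p$.

Several ingredients are borrowed. Leave-one-out instruments are due to Angrist et al. (1999), and our variance estimator extends that of Chao et al. (2012). Instruments built from the outcome appear in Hahn and Hausman (2002) and Bekker and Crudu (2015). Our diagonal corrections follow Kline et al. (2020), Cattaneo et al. (2018) and Chao et al. (2023). The lower bound uses a random first stage, in the spirit of Chamberlain and Imbens (2004), Chioda and Jansson (2009) and Mikusheva and Sun (2022).

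Section 2 gives the setup and Section 3 the results. Section 4 works through an example and Section 5 concludes. Proofs are in the Appendix.

## 2 Setup

### 2.1 Model

For $i=1,\dots,n$, let
$$y_i=x_i\beta+u_i,\qquad x_i=Z_{i.}'\pi+v_i,$$
where $Z$ is $n\times L$ with rank $L<n$. As in FK, there are no exogenous controls. Put $m=Z\pi$ and $w=u+\beta v$, so that $y=\beta m+w$. Let $P$ be the projection on the columns of $Z$, $M=I-P$ and $\ell=\max_iP_{ii}$.

We condition throughout on $Z$ and on the missing pattern. These, $L$, $\pi$ and the error distributions may change with $n$. The effect $\beta$ is fixed, but the case $\beta\ne0$ also covers sequences with a nonzero limit. The letters $c,C$ denote positive constants that do not depend on $n$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. A dot, as in $\dot P$, means that the diagonal is set to zero.

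**2SLS 1.** *The pairs $(u_i,v_i)$ are independent, with mean zero, $E[u_i^4+v_i^4]\le C$ and covariance matrix at least $cI$.*

### 2.2 Missing data

The regressor is observed for $i\le n_0$. Let $J$ be the diagonal matrix indicating these cases. A subscript zero pads with zeros, so $x_0=Jx$, $y_0=Jy$, $m_0=Jm$ and $Z_0=JZ$. Let $P_0$ be the projection on the columns of $Z_0$, and let $L_0\ge1$ be its rank. Instrument strength is $\mu^2=\|m_0\|^2$.

**2SLS 2.** *$\mu\to\infty$ and $\max_{i\le n_0}|m_i|=o(\mu)$.*

Let $d_1,\dots,d_L\in[0,1]$ be the eigenvalues of $(Z'Z)^{-1}Z_0'Z_0$, and define
$$\kappa=\sum_{i\le n_0}P_{ii}=\sum_ld_l\le L_0,\qquad q=\kappa/L.$$
We call the design *balanced* if $\max_l|d_l-q|\to0$. This is the fixed-design counterpart of missing completely at random, with $q$ in the role of $1-p$. We use balance only for exact constants.

Under 2SLS 1, missingness may depend on $Z$ in any way, but it may not shift the means of the errors. Our moment conditions are conditional on $Z$, as is usual with many instruments. In this respect they are stronger than those of FK.

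### 2.3 Regression imputation

Suppose $L_0=L$, and let $\widehat\pi_{CC}$ be the complete-case first stage. The projection of the imputed regressor on $Z$ equals $Z\widehat\pi_{CC}$. Hence the estimator studied by FK is
$$\widehat\beta_{RI}=\frac{(Hx_0-MHx_0)'y}{x_0'Hx_0},\qquad H=Z_0(Z_0'Z_0)^{-1}Z'Z(Z_0'Z_0)^{-1}Z_0'. \tag{1}$$
This is a complete-case estimator with instrument $Hx_0$, adjusted by the full-sample residuals $My$. We will vary both the instrument and the size of the adjustment.

## 3 Estimation and Inference

Consider instruments $g=Ax_0+By$, where $A=A'=JAJ$ and $B=JB$ are nonrandom $n\times n$ matrices with zero diagonals. Put $h=E[g]$. We call $g$ *admissible with index $K=K_n$* if
$$\|A\|+\|B\|\le C,\quad \|A\|_F^2+\|B\|_F^2\le CK,\quad \|h\|\le C\mu,\quad \max_i|h_i|=o(\mu).$$

For $\ell<1/2$ there are unique diagonal matrices $\Delta_A,\Delta_B$ such that
$$A^\circ=M(A-\Delta_A),\qquad B^\circ=M(B-\Delta_BM)$$
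have zero diagonals. Formulas are given in Appendix A.1. With $k=A^\circ x_0+B^\circ y$ and a scalar $\rho$, define
$$\widehat\beta(g,\rho)=\frac{(g-\rho k)'y}{g'x_0}. \tag{2}$$
When $\rho$ is set to zero, no correction is needed and we put $A^\circ=B^\circ=0$. Since $Z'k=0$,
$$\widehat\beta-\beta=S/g'x_0,\qquad S=g'u-\rho k'w.$$
Let $\Omega=\operatorname{Var}(S)$ and $s^2=\mu^2+K$.

**2SLS 3.** *(a) The instrument is admissible with index $K$, $|h'm_0|\ge c\mu^2$ and $s/\mu^2\to0$. (b) Either $\rho=0$, or $|\rho|\le C$ and $\ell\to0$. (c) $\Omega\ge cs^2$.*

We verify this assumption for each estimator proposed below.

**Proposition 1.** *Under 2SLS 1–3,*
$$V^{-1/2}(\widehat\beta-\beta)\xrightarrow{d}N(0,1),\qquad V=\frac{\Omega}{(h'm_0)^2}\asymp\frac{\mu^2+K}{\mu^4},$$
*where*
$$\Omega=\sum_iE(u_ig_i-\rho w_ik_i)^2+\sum_{i\ne j}E[\xi_{ij}\xi_{ji}],$$
$$\xi_{ij}=u_i(A_{ij}v_j+B_{ij}w_j)-\rho w_i(A^\circ_{ij}v_j+B^\circ_{ij}w_j).$$
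*Condition 3(c) follows from the other conditions if $\|A\|_F^2+\|B\|_F^2\ge cK$ and either $\beta\ne0$, or $B=0$ and $\rho=0$.*

*Proof.* See Appendix A.1.

To estimate $V$, put $\widehat u=y_0-x_0\widehat\beta$, $\widehat w=My$, $y^*=y_0+(I-J)\widehat w$ and
$$\widehat\xi_{ij}=\widehat u_i(A_{ij}x_{0j}+B_{ij}y_j^*)-\rho\widehat w_i(A^\circ_{ij}x_{0j}+B^\circ_{ij}y^*_j).$$

**Proposition 2.** *Under 2SLS 1–3, $\widehat V/V\xrightarrow{p}1$, where*
$$\widehat V=\frac{\widehat\Omega}{(g'x_0)^2},\qquad \widehat\Omega=\sum_i(\widehat u_ig_i-\rho\widehat w_ik_i)^2+\sum_{i\ne j}\widehat\xi_{ij}\widehat\xi_{ji}.$$
*Suppose further that $\ell\to0$ and that $g$ is a linear combination, with bounded coefficients, of a fixed number of admissible instruments with index $K$. Then both propositions remain true if these coefficients and $\rho$ are estimated with error $o_p(1)$.*

*Proof.* See Appendix A.2.

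We first apply these results to regression imputation.

**Corollary 1.** *Assume 2SLS 1, $\max_ld_l\le C\min_ld_l$, $\ell+\max_iP_{0,ii}\to0$ and $\mu^2/\sqrt L\to\infty$. Let $\beta\neq0$ or $q\ge c$. Then Propositions 1 and 2 apply to $\widehat\beta_J=\widehat\beta(q\dot Hx_0,1)$ with $K=L$. With the same $\Omega$,*
$$q\,\Omega^{-1/2}\{x_0'Hx_0(\widehat\beta_{RI}-\beta)-b_{RI}\}\xrightarrow{d}N(0,1),$$
$$b_{RI}=\sum_{i\le n_0}\{P_{0,ii}E[u_iv_i]-\beta(H_{ii}-P_{0,ii})E[v_i^2]\}.$$
*If $L/\mu\to0$, then $\widehat\beta_{RI}-\widehat\beta_J=o_p(\sqrt V)$ and $V\sim\operatorname{Var}(m'w-\beta m_0'Hv)/\|m\|^4$.*

*Proof.* See Appendix A.3.

In the notation of FK, $m'w-\beta m_0'Hv=\pi'Z'\widetilde u$. The last statement therefore gives their limit and sandwich variance when $L$ is fixed. In general $q\,b_{RI}$ is of order $L$ unless its two parts cancel. It is then negligible if and only if $\mu^2/L^2\to\infty$. The corrected estimator $\widehat\beta_J$ needs only $\mu^2/\sqrt L\to\infty$.

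To go below $\sqrt L$, we use the incomplete cases in the instrument itself. Let
$$g^y=J\dot Py,\qquad g^x=\dot P_0x_0.$$
The first instrument averages the outcomes of all other cases, so it has little noise. It is irrelevant when $\beta=0$, and we let the data choose between the two. Define
$$t_y=\frac{|g^{y\prime}x_0|}{(1+\kappa+\|g^y\|^2+\|\dot Px_0\|^2)^{1/2}},\qquad t_x=\frac{|g^{x\prime}x_0|}{(1+L_0+\|g^x\|^2)^{1/2}}.$$
Set $\widetilde\beta=\widehat\beta(g^y,0)$ if $t_y^2\ge t_x$, and $\widetilde\beta=\widehat\beta(g^x,0)$ otherwise. Let $\widehat V$ be the corresponding variance estimator.

**Proposition 3.** *Assume 2SLS 1–2 and one of the following:*

*(i) $\beta\ne0$, $\max_{i\le n_0}P_{ii}\le1-c$ and $\mu^2/\sqrt{1+\kappa}\to\infty$;*

*(ii) $\beta=0$, $\max_iP_{0,ii}\le1-c$ and $\mu^2/\sqrt{L_0}\to\infty$.*

*Then*
$$\widehat V^{-1/2}(\widetilde\beta-\beta)\xrightarrow{d}N(0,1),\qquad \widetilde\beta-\beta=O_p\Big(\sqrt{\mu^2+K}\big/\mu^2\Big),$$
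*with $K=\kappa$ in (i) and $K=L_0$ in (ii). The rate holds without the condition on $\max|m_i|$.*

*Proof.* See Appendix A.4.

Case (i) allows $L$ proportional to $n$, $L>n_0$ and $n_0/n\to0$.

A second step sharpens the constant. Let $\widehat\sigma_u^2,\widehat\sigma_{uw},\widehat\sigma_w^2$ be the complete-case second moments of $y_i-x_i\widetilde\beta$ and $\widehat w_i$. Define
$$\widehat\rho=\frac{\widehat\sigma_{uw}}{\widehat\sigma_w^2},\qquad \widehat\omega=\frac{q\widehat\sigma_{uw}}{\widehat\sigma_u^2-\widehat\rho\,\widehat\sigma_{uw}},\qquad \widehat\beta_*=\widehat\beta\Big(g^y+\widehat\omega\dot P_0\{\widetilde\beta x_0-(1-\widehat\rho)y\},\ \widehat\rho\Big).$$

**Proposition 4.** *Assume 2SLS 1–2, $\beta\ne0$, $\ell\to0$ and $\mu^2/\sqrt{1+\kappa}\to\infty$. Then Propositions 1 and 2 apply to $\widehat\beta_*$ with $K=\kappa$. If the errors are also homoskedastic and the design is balanced, then $V\sim V_*(\mu^2)$, where*
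$$V_*(\nu)=\frac{\sigma_u^2-(1-q)\sigma_{uw}^2/\sigma_w^2}{\nu}+\frac{\kappa\,(\sigma_u^2\sigma_v^2-\sigma_{uv}^2)}{\nu^2}. \tag{3}$$

*Proof.* See Appendix A.5.

Without missing data, (3) is the many-instrument variance of limited information maximum likelihood for $L/n\to0$ (Bekker, 1994). The two-sample variance of Zhao et al. (2020) has a similar form. For fixed $L$, the homoskedastic variance in FK's Corollary 1 is $\{q\sigma_u^2+(1-q)\beta^2\sigma_v^2\}/\mu^2$. It exceeds the first term of (3) by $(1-q)\beta^2\sigma_{vw}^2/(\sigma_w^2\mu^2)$, which is the familiar gain from using the outcome in the imputation. The second term of (3) shows the further gain, with $\kappa=qL$ in place of $L$.

The last result shows that the threshold, the rate and the constant are optimal. For fixed $\beta\ne0$, let
$$\Theta(r,\nu)=\{(b,\pi):|b-\beta|\le r,\ \|Z_0\pi\|^2\ge\nu\},$$
where $b$ stands for the true effect.

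**Proposition 5.** *Let $(v_i,w_i)$ be i.i.d. $N(0,\Sigma)$ with $\Sigma$ known and positive definite, and evaluate $V_*$ at $\beta$. For every sequence of instrument matrices and missing patterns, the following hold.*

*(i) If $\nu/\sqrt{1+\kappa}\to\infty$ and $r^2/V_*(\nu)\to\infty$, then every estimator $\check\beta$ and every $z>0$ satisfy*
$$\liminf_n\ \sup_{\Theta(r,\nu)}\Pr\Big(|\check\beta-b|>c_0z\sqrt{V_*(\nu)}\Big)\ge2\Phi(-z).$$
*Here $\Phi$ is the standard normal distribution function, $c_0>0$ depends only on $(\beta,\Sigma)$, and $c_0=1$ in balanced designs. If $\max_{i\le n_0}P_{ii}=o(\kappa)$, the bound already holds over parameters that satisfy 2SLS 2 uniformly.*

*(ii) If $\nu/\sqrt{1+\kappa}\not\to\infty$, no estimator is uniformly consistent on $\Theta(r,\nu)$ for any fixed $r>0$.*

*(iii) If $\nu=O(\sqrt{L_0})$, no test of $\pi=0$ against $\{b=0,\ \|Z_0\pi\|^2=\nu\}$ has uniformly vanishing error probabilities.*

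*Proof.* See Appendix A.6.

Propositions 3 and 4 hold along parameter sequences, and $V_*$ is decreasing. Under their respective conditions, $\widetilde\beta$ therefore attains the minimax rate, and $\widehat\beta_*$ attains the bound in (i) with $c_0=1$ when $r\to0$. Part (iii) explains the stronger requirement at $\beta=0$. Below it, the model cannot be reliably distinguished from one in which the effect is unidentified.

## 4 Illustration

Let the instruments indicate $L$ judges with $N\ge2$ cases each. Then $P_{ii}=1/N$ and $\kappa=n_0/N$, whichever cases are complete. The instrument $g_i^y$ is proportional to the mean outcome in the other cases of the same judge.

Suppose first that $n_0<L$ and that no judge has two complete cases. Regression imputation is then undefined, and the complete-case jackknife instrument is identically zero. Yet if $\beta\neq0$ and $c\le|m_i|\le C$, Proposition 3 gives a $\sqrt{n_0}$-consistent estimator and valid confidence intervals as soon as $n_0\to\infty$.

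Next take $L=1000$, $N=500$, five complete cases per judge and $\mu^2=50$. Let $\beta=0.5$, $\sigma_u=\sigma_v=1$ and $\sigma_{uv}=0.3$. Then $\mu^2/\sqrt L\approx1.6$, whereas $\mu^2/\sqrt{1+\kappa}\approx15$. For regression imputation, $b_{RI}/E[x_0'Hx_0]\approx-0.47$, which removes almost the whole effect. Formula (3) gives a standard deviation of $0.62$ for the complete cases alone and $0.082$ for the full data. These numbers are evaluations of the formulas and not simulation results.

## 5 Conclusion

With many instruments, cases with a missing regressor help to estimate the direction of the first stage. For a nonzero effect, the effective number of instruments is then the total leverage of the complete cases. We have given robust inference down to the resulting threshold, together with matching lower bounds. The results are not uniform over effects drifting to zero, and exact optimality is established only for balanced designs with normal homoskedastic errors.

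## A Appendix

Write $\varepsilon_i=(u_i,v_i)'$. For nonrandom coefficients, independence and bounded fourth moments give
$$E\Big(a_0+\sum_ja_j'\varepsilon_j\Big)^4\le C\Big(a_0^2+\sum_j\|a_j\|^2\Big)^2,\qquad \operatorname{Var}\Big(\sum_{i,j}\varepsilon_i'R_{ij}\varepsilon_j\Big)\le C\sum_{i,j}\|R_{ij}\|_F^2. \tag{4}$$

### A.1 Proof of Proposition 1

*Step 1: the corrections.* This step is needed only when $\ell\to0$. The zero-diagonal conditions read
$$(\Delta_A)_{jj}=(MA)_{jj}/M_{jj},\qquad \sum_iM_{ji}^2(\Delta_B)_{ii}=(MB)_{jj}.$$
The symmetric matrix $(M_{ji}^2)$ is diagonally dominant with margin $2M_{jj}^2-M_{jj}\ge(1-\ell)(1-2\ell)$. Its inverse is therefore bounded in both the maximum and the Euclidean norm. Since $A_{jj}=0$, we have $|(MA)_{jj}|=|(PA)_{jj}|\le\sqrt\ell\,\|A_{\cdot j}\|$, and likewise for $B$. Thus
$$\|\Delta_A\|+\|\Delta_B\|\le C\sqrt\ell,\quad \|\Delta_A\|_F\le C\sqrt\ell\|A\|_F,\quad \|\Delta_B\|_F\le C\sqrt\ell\|B\|_F. \tag{5}$$
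The columns of $A^\circ$ with $j>n_0$ vanish, and
$$k=M(g-\Delta_Ax_0-\Delta_BMw). \tag{6}$$
Hence $Ek=M(h-\Delta_Am_0)$. As $|(Ph)_i|\le\sqrt\ell\|h\|$, we get $\|Ek\|\le C\mu$ and $\max_i|Ek_i|=o(\mu)$.

*Step 2: moments.* We have $S=\sum_i\varepsilon_i'F_i$, where
$$F_i=(g_i-\rho k_i,\ -\rho\beta k_i)'=f_i+\sum_{j\ne i}T_{ij}\varepsilon_j,\qquad f_i=EF_i,$$
and $\varepsilon_i'T_{ij}\varepsilon_j=\xi_{ij}$. The block matrix $T$ has zero diagonal blocks, $\|T\|\le C$ and $\|T\|_F^2\le CK$. Put $r_i^2=\|f_i\|^2+\sum_j(\|T_{ij}\|_F^2+\|T_{ji}\|_F^2)$. Then
$$\sum_ir_i^2\le Cs^2,\qquad\max_ir_i=o(s). \tag{7}$$
Independence gives $ES=0$ and $E[\varepsilon_i'F_i\,\varepsilon_j'F_j]=E[\xi_{ij}\xi_{ji}]$ for $i\ne j$. This proves the formula for $\Omega$ and shows $\Omega\le Cs^2$. It also shows that $\Omega$ depends on the errors only through their covariance matrices. Next,
$$g'x_0-h'm_0=h'v+m_0'(Av+Bw)+v'(Av+Bw)$$
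has mean zero and variance $O(s^2)$. Hence $g'x_0/h'm_0\xrightarrow{p}1$.

*Step 3: normality.* Replace the $\varepsilon_i$, one at a time, by independent normal vectors with the same covariances. At step $i$ the statistic is affine in $\varepsilon_i$. Its slope $f_i+\sum_j(T_{ij}+T_{ji}')\varepsilon_j$ is independent of $\varepsilon_i$ and has third absolute moment at most $Cr_i^3$ by (4). For a smooth $\psi$ with bounded derivatives, Taylor's formula shows that $E\psi(S/\sqrt\Omega)$ changes in total by at most $C\sum_ir_i^3/s^3$. This tends to zero by (7).

With normal errors, diagonalization gives
$$S/\sqrt\Omega=\sum_l\{a_lN_l+\lambda_l(N_l^2-1)\},$$
where the $N_l$ are independent standard normal, $\sum_l(a_l^2+2\lambda_l^2)=1$ and $\max_l|\lambda_l|\le C/s\to0$. The log characteristic function is
$$\sum_l\Big\{-\mathrm it\lambda_l-\tfrac12\log(1-2\mathrm it\lambda_l)-\frac{t^2a_l^2}{2(1-2\mathrm it\lambda_l)}\Big\}\to-\frac{t^2}2.$$
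Together with Step 2, this gives the limiting distribution.

*Step 4: condition 3(c).* Let $\beta\ne0$ and substitute $v=(w-u)/\beta$. The covariance matrix of $(u_i,w_i)$ is at least $cI$. The terms of $S$ belonging to different single indices or different unordered pairs are uncorrelated. So $\Omega$ is at least a constant times the sum of the squared coefficients of $S$ as a polynomial in $(u,w)$.

The coefficients of $u_i$, $u_iu_j$ and $u_iw_j$ are
$$h_i,\qquad -2A_{ij}/\beta,\qquad B_{ij}+(A_{ij}+\rho A^\circ_{ji})/\beta.$$
Since $\|A^\circ\|_F\le C\|A\|_F$, we obtain $\Omega\ge c(\|h\|^2+\|A\|_F^2+\|B\|_F^2)$. By 3(a), $\|h\|\ge c\mu$, which gives the claim. If $B=0$ and $\rho=0$, the same argument applies directly to $S=h'u+u'Av$. ∎

### A.2 Proof of Proposition 2

Write $\eta_i=(u_i,w_i)'$. Put $X_j=(x_j,y_j)'$ for $j\le n_0$ and $X_j=(0,w_j)'$ otherwise. Let
$$Q_{ij}=\begin{pmatrix}A_{ij}&B_{ij}\\-\rho A^\circ_{ij}&-\rho B^\circ_{ij}\end{pmatrix},\qquad\widetilde\xi_{ij}=\eta_i'Q_{ij}X_j,$$
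$$W_1=\sum_i(\varepsilon_i'F_i)^2,\qquad W_2=\sum_{i\ne j}\widetilde\xi_{ij}\widetilde\xi_{ji}.$$
The means of the $X_j$ drop out of $EW_2$ by independence, so $E[W_1+W_2]=\Omega$.

*Step 1: the variance of $W_1$.* Let a superscript $(j)$ mean that $\varepsilon_j$ is set to zero. Then
$$W_1-W_1^{(j)}=(\varepsilon_j'F_j)^2+2\varepsilon_j'G_j+\sum_i(\varepsilon_i'T_{ij}\varepsilon_j)^2,\qquad G_j=\sum_{i\ne j}T_{ij}'\varepsilon_i\varepsilon_i'F_i^{(j)}.$$
The first and third terms have $L^2$ norm at most $Cr_j^2$. The vector $G_j$ is independent of $\varepsilon_j$. It differs from $\sum_iT_{ij}'\varepsilon_i\varepsilon_i'F_i$ by a term of $L^2$ norm at most $Cr_j^2$, and
$$\sum_jE\Big\|\sum_iT_{ij}'\varepsilon_i\varepsilon_i'F_i\Big\|^2\le\|T\|^2\sum_iE\|\varepsilon_i\|^4E\|F_i\|^2\le Cs^2.$$
The Efron–Stein inequality and (7) give
$$\operatorname{Var}W_1\le\sum_jE(W_1-W_1^{(j)})^2\le C\Big(\sum_jr_j^4+s^2\Big)=o(s^4).$$

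*Step 2: the variance of $W_2$.* Put $\alpha_{ij}=\|Q_{ij}\|_F$ and $a_j=1+m_{0j}^2$. The row and column sums of $\alpha_{ij}^2$ are bounded, and their total is $O(K)$. By 2SLS 2,
$$\sum_{i,j}\alpha_{ij}^2(a_i+a_j)=O(s^2),\qquad\sum_{i,j}\alpha_{ij}^2a_ia_j=O(s^2)+o(\mu^4). \tag{8}$$
With $D_j=X_j\eta_j'$ we have $W_2=\sum_{i\neq j}\operatorname{tr}(Q_{ij}D_jQ_{ji}D_i)$. The $D_j$ are independent, $\|ED_j\|\le C$ and $E\|D_j\|^2\le Ca_j$. Splitting $W_2-EW_2$ into its linear and bilinear parts in the $D_j-ED_j$ gives
$$\operatorname{Var}W_2\le C\sum_ia_i\Big(\sum_j\alpha_{ij}\alpha_{ji}\Big)^2+C\sum_{i,j}a_ia_j\alpha_{ij}^2\alpha_{ji}^2.$$
This is $o(s^4)$ by the Cauchy–Schwarz inequality and (8).

*Step 3: residuals.* Let $\delta=\widehat\beta-\beta=O_p(s/\mu^2)$. We have $\widehat u_i-u_i=-\delta x_i$ for $i\le n_0$, $\widehat w-w=-Pw$ and $E(Pw)_i^4\le C\ell^2$. Also $\delta^2\{O(s^2)+o(\mu^4)\}=o_p(s^2)$. Now
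$$E\sum_ix_{0i}^2g_i^2\le C\sum_ia_i\Big(h_i^2+\sum_j\alpha_{ij}^2\Big)=O(s^2)+o(\mu^4),\qquad \rho^2E\sum_i(Pw)_i^2k_i^2\le C\rho^2\ell s^2.$$
By the Cauchy–Schwarz inequality, the first sum in $\widehat\Omega$ is $W_1+o_p(s^2)$.

For the second sum put $\widehat X_j=(x_{0j},y_j^*)'$. Then $E\|\widehat X_j\|^4\le Ca_j^2$, $\|\widehat X_j-X_j\|\le|(Pw)_j|$ and
$$\widehat\xi_{ij}-\widetilde\xi_{ij}=-\delta x_{0i}(Q_{ij}\widehat X_j)_1-(Pw)_i(Q_{ij}\widehat X_j)_2+\eta_i'Q_{ij}(\widehat X_j-X_j).$$
By (8), the first term has sum of squares $o_p(s^2)$, and the other two have sum of squares $O_p(\ell s^2)$. If $\rho=0$, only pairs $i,j\le n_0$ contribute to $\widehat\Omega$ and $W_2$, and for them the last two terms vanish. Since $\sum\widetilde\xi_{ij}^2=O_p(s^2)$, the second sum is $W_2+o_p(s^2)$ in both cases. Thus $\widehat\Omega-\Omega=o_p(s^2)$, which proves the first claim.

*Step 4: estimated coefficients.* Collect the coefficients and $\rho$ in $\vartheta$. The quantities $S$, $g'x_0$ and $\Omega$ are polynomials in $\vartheta$ of fixed degree. At each fixed $\vartheta$ they are $O_p(s)$, $O_p(\mu^2)$ and $O(s^2)$. By interpolation at finitely many points, so are their coefficients. An $o_p(1)$ change in $\vartheta$ therefore changes them by $o_p(s)$, $o_p(\mu^2)$ and $o_p(s^2)$. This preserves Proposition 1 and the bound on $\delta$.

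With the residuals held fixed, $\widehat\Omega-\Omega$ is also such a polynomial. Given the bound on $\delta$, Steps 1–3 use neither 3(c) nor the lower bound on $|h'm_0|$. So this polynomial is $o_p(s^2)$ at each fixed $\vartheta$, and hence uniformly on bounded sets. ∎

### A.3 Proof of Corollary 1

The nonzero eigenvalues of $qH$ are $q/d_l\in[c,C]$, and $H=P_0H$. So the diagonal part $\Lambda$ of $qH$ satisfies $\Lambda_{ii}\le CP_{0,ii}$, $\|\Lambda\|\to0$ and $\|\Lambda\|_F^2=o(L)$. Every vector $a$ in the range of $P_0$ has $|a_i|\le P_{0,ii}^{1/2}\|a\|$. These facts give 2SLS 2, admissibility with index $L$ and $\|A\|_F^2\ge cL$. Moreover $h'm_0=q\|m\|^2+o(\mu^2)\ge c\mu^2$.

For $\beta\ne0$, condition 3(c) follows from Proposition 1. For $\beta=0$ and $q\ge c$ we have $w=u$ and
$$S=u'(Ph+M\Delta_Am_0)+u'(PA+M\Delta_A)v,$$
so that $\Omega\ge c(\|Ph\|^2+\|PA\|_F^2)$. Here $\|Ph\|\ge|h'm|/\|m\|\ge c\mu$. Also $\|PA\|_F\ge q\|PH\|_F-\|\Lambda\|_F\ge c\sqrt L$, because $\|PH\|_F^2=\operatorname{tr}H\ge L$. So 3(c) holds again.

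By (1) and (6),
$$q\,x_0'Hx_0(\widehat\beta_{RI}-\beta)=q\,x_0'H(u-Mw)=S+x_0'\Lambda u-x_0'(\Lambda+\Delta_A)Mw.$$
The last two terms have variance $o(s^2)$ by (4) and (5). The mean of the whole expression is $q\,b_{RI}$, because $(HP)_{ii}=P_{0,ii}$. This proves the displayed limit.

If $L/\mu\to0$, then $q\,b_{RI}=O(L)=o(s)$ and $x_0'\Lambda x_0=o_p(\mu^2)$, which gives the equivalence. The quadratic part of $S$ has variance $O(L)=o(\mu^2)$. Up to a term of variance $o(\mu^2)$, its linear part is $q\,m_0'H(u-Mw)=q(m'w-\beta m_0'Hv)$, where we used $PHm_0=m$. ∎

### A.4 Proof of Proposition 3

The two instruments have means $h_i^y=\beta(1-P_{ii})m_{0i}$ and $h_i^x=(1-P_{0,ii})m_{0i}$. Their matrices satisfy
$$\|J\dot P\|_F^2=\sum_{i\le n_0}P_{ii}(1-P_{ii}),\qquad\|\dot P_0\|_F^2=\sum_iP_{0,ii}(1-P_{0,ii}).$$
Hence 2SLS 3 holds with $\rho=0$ for $g^y$ in case (i), and for $g^x$ in case (ii). The rate uses only the variance bounds in Step 2 of A.1, which do not involve $\max|m_i|$. It remains to show that the appropriate instrument is selected with probability tending to one.

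The vectors $g^y$ and $\dot Px_0$ deviate from their means by $O_p(\sqrt\kappa)$ in norm, and $g^x$ deviates by $O_p(\sqrt{L_0})$. The denominators of $t_y$ and $t_x$ are thus, in probability, of the exact orders
$$s_y=1+\sqrt\kappa+\|h^y\|+\|\dot Pm_0\|,\qquad s_x=1+\sqrt{L_0}+\|h^x\|.$$
The numerators are $|h^{y\prime}m_0|+O_p(s_y)$ and $|h^{x\prime}m_0|+O_p(s_x)$.

In case (ii), $h^y=0$. So $t_y=O_p(1)$, while $t_x\xrightarrow{p}\infty$.

In case (i), put $a_n=\mu^2/\sqrt{\mu^2+\kappa}\to\infty$. Then $a_n/t_y=O_p(1)$. Since $|h^{x\prime}m_0|\le\min(\mu\|h^x\|,\mu^2)$ and $L_0\ge\kappa$,
$$t_x=O_p\big(1+\min(\mu,\mu^2/\sqrt{L_0})\big)=O_p(a_n).$$
Hence $t_x/t_y^2\xrightarrow{p}0$. ∎

### A.5 Proof of Proposition 4

*Step 1: validity.* Proposition 3 and $\kappa\le n_0$ give
$$\frac{(\widetilde\beta-\beta)^2\|x_0\|^2}{n_0}=O_p\Big(\frac{\mu^2+\kappa}{\mu^4}\Big(1+\frac{\mu^2}{n_0}\Big)\Big)=o_p(1).$$
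Also $\|JPw\|^2/n_0=O_p(\ell)$, and $n_0\to\infty$ by 2SLS 2. The estimated moments therefore differ by $o_p(1)$ from the complete-case average covariance matrix of $(u_i,w_i)$, whose eigenvalues lie in $[c,C]$. Define $\rho$ and $\omega$ from that matrix. Both $\rho$ and $\omega/q$ are bounded and are estimated with error $o_p(1)$.

The instruments $g^y$, $q\dot P_0x_0$ and $q\dot P_0y$ are admissible with index $\kappa$, since $q^2L_0\le\kappa$. The combination $g=g^y+\omega\dot P_0\{\beta x_0-(1-\rho)y\}$ has
$$h_i=\beta\{1-P_{ii}+\omega\rho(1-P_{0,ii})\}m_{0i},\qquad\omega\rho\ge0.$$
It also satisfies $\|J\dot P\|_F\le\|B\|_F+C\|A\|_F$. Thus 2SLS 3 holds and Proposition 2 applies.

*Step 2: the constant.* Assume homoskedasticity and balance. Along subsequences, either $q\to0$ or $\min_ld_l\ge c$. In the second case $L_0=L$ and $P_{0,ii}\le P_{ii}/\min_ld_l$. In both cases
$$q\max_iP_{0,ii}\to0,\quad q^2L_0=q\kappa+o(\kappa),\quad\sum_ld_l^2=q\kappa+o(\kappa),\quad m_0'Pm_0=(q+o(1))\mu^2. \tag{9}$$
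In particular $h'm_0\sim\beta(1+\omega\rho)\mu^2$.

To compute $\Omega$ we may take the errors to be normal. Then $e=u-\rho w$ is independent of $w$, and $\omega\sigma_e^2=q\rho\sigma_w^2$. The diagonals deleted from $JP$ and $qP_0$ have operator norm $o(1)$ and squared Frobenius norm $o(\kappa)$. By (4)–(6), $S$ differs by a term of variance $o(s^2)$ from
$$\{\beta(1+\omega\rho)m_0+JPw-\omega P_0e\}'(e+\rho Pw).$$
By (9), the linear part has variance $\beta^2(1+\omega\rho)^2(\sigma_e^2+q\rho^2\sigma_w^2)\mu^2+o(\mu^2)$. Since $P_0P=JP$, the quadratic part is
$$(1-\omega\rho)e'JPw+\rho w'PJPw-\omega e'P_0e.$$
It is uncorrelated with the linear part, and its variance is
$$(1-\omega\rho)^2\sigma_e^2\sigma_w^2\kappa+2\rho^2\sigma_w^4\sum_ld_l^2+2\omega^2\sigma_e^4L_0=(1+\omega\rho)^2\sigma_e^2\sigma_w^2\kappa+o(\kappa).$$
Divide by $(h'm_0)^2$. The identities $\sigma_e^2=\sigma_u^2-\sigma_{uw}^2/\sigma_w^2$ and $\sigma_e^2\sigma_w^2=\beta^2(\sigma_u^2\sigma_v^2-\sigma_{uv}^2)$ give (3). ∎

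### A.6 Proof of Proposition 5

We use the Hájek–Le Cam theorem in the following form (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that for each real $t$, under $\mathbb Q_{n,0}$,
$$\log(d\mathbb Q_{n,t}/d\mathbb Q_{n,0})=tN_n-t^2/2+o_p(1),\qquad N_n\xrightarrow{d}N(0,1). \tag{10}$$
Then any estimators $\check t_n$ satisfy $\sup_F\liminf_n\max_{t\in F}\mathbb Q_{n,t}(|\check t_n-t|>z)\ge2\Phi(-z)$, where $F$ ranges over finite sets.

*Step 1: reduction.* Let $\gamma=\sigma_{vw}/\sigma_w^2$ and $\sigma^2=\sigma_v^2-\gamma\sigma_{vw}$. Choose $U$ with orthonormal columns $U_l$ that span the columns of $Z$ and satisfy $U'JU=\operatorname{diag}(d_l)$. The vectors $y$ and $J(x-\gamma y)$ are independent and normal. Hence
$$Y_l=U_l'y/\sigma_w,\qquad X_l=U_l'J(x-\gamma y)/(\sigma\sqrt{d_l})$$
are sufficient. If $d_l=0$, let $X_l$ be independent standard normal noise.

For $b\ne0$, write $bZ\pi=\sigma_wU\zeta$ and $\phi=(1/b-\gamma)\sigma_w/\sigma$. The pairs $(Y_l,X_l)$ are independent normal with identity covariance and mean $\zeta_l(1,\sqrt{d_l}\phi)$. The strength is $\mu^2=\sigma_w^2\sum_ld_l\zeta_l^2/b^2$. If $\phi_0$ corresponds to $\beta$, then
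$$b':=\frac{db}{d\phi}(\phi_0)=-\frac{\sigma\beta^2}{\sigma_w},\qquad V_*(\nu)=\frac{\sigma^2\beta^2(1+q\phi_0^2)}{\nu}+\frac{\sigma^2\sigma_w^2\kappa}{\nu^2}.$$

Fix $\epsilon>0$. We take $\zeta_l=\sqrt{\tau(\phi)}\chi_l$, with $\chi_l$ specified below and
$$\tau(\phi)=\tau_0\frac{1+q\phi_0^2}{1+q\phi^2},\qquad\tau_0=\frac{(1+\epsilon)\beta^2\nu}{\sigma_w^2\kappa}.$$
Put $\mathcal I_*=\kappa\tau_0^2/\{1+\tau_0(1+q\phi_0^2)\}$. Then $b'^2/\mathcal I_*=V_*((1+\epsilon)\nu)\to0$. By passing to subsequences, it suffices to treat two cases.

*Step 2: the case $\nu/\kappa\to\infty$.* Let the $\chi_l$ be fixed signs, and let $a(\phi)$ be the mean vector of $(Y,X)$. Using $Lq=\kappa$,
$$\mathcal I:=\|a'(\phi_0)\|^2=\tau_0\frac{Lq^2\phi_0^2+\kappa}{(1+q\phi_0^2)^2}=\frac{\kappa\tau_0}{1+q\phi_0^2}\sim\mathcal I_*.$$
Near $\phi_0$ we have $\|a''\|^2\le C\mathcal I$. Hence $a(\phi_0+t/\sqrt{\mathcal I})-a(\phi_0)=ta'(\phi_0)/\sqrt{\mathcal I}+o(1)$, and (10) holds at $\phi=\phi_0+t/\sqrt{\mathcal I}$.

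*Step 3: the case $\nu/\kappa=O(1)$.* Now $\kappa\to\infty$ and $\tau_0$ is bounded. Draw the $\chi_l$ independently from $N(0,1)$. Marginally, $(Y,X)$ is centered normal with a block-diagonal covariance matrix $\Xi(\phi)$. Block $l$ has eigenvalues $1$ and $1+\lambda_l$, where $\lambda_l=\tau(\phi)(1+d_l\phi^2)$. Its leading eigenvector has angle $\arctan(\sqrt{d_l}\phi)$.

Differentiating the angle and the eigenvalue gives the information at $\phi_0$,
$$\mathcal I=\tfrac12\operatorname{tr}\{(\Xi^{-1}\partial_\phi\Xi)^2\}=\sum_l\frac{d_l\tau_0^2}{1+\lambda_l}+\sum_l\frac{2\tau_0^2\phi_0^2(d_l-q)^2}{(1+q\phi_0^2)^2(1+\lambda_l)^2}.$$
Since $\sum_l(d_l-q)^2\le\kappa$, we have $\mathcal I\asymp\kappa\tau_0^2$ and $\mathcal I\le(1+2\phi_0^2)^2\mathcal I_*$. Under balance, $\sum_l(d_l-q)^2\le2\kappa\max_l|d_l-q|=o(\kappa)$, so $\mathcal I\sim\mathcal I_*$.

The first two derivatives of $\tau$ are $O(q\tau_0)$, and $Lq^2\le\kappa$. So near $\phi_0$ the first two derivatives of $\Xi$ have squared Frobenius norm $O(\mathcal I)$. With $\Xi_0=\Xi(\phi_0)$, it follows that
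$$\Xi_0^{-1/2}\,\Xi(\phi_0+t/\sqrt{\mathcal I})\,\Xi_0^{-1/2}=I+tR+o(1)$$
in Frobenius norm, where $\|R\|_F^2=2$ and $\|R\|\le C\tau_0/\sqrt{\mathcal I}\to0$. The log likelihood ratio is therefore
$$\tfrac t2(N'RN-\operatorname{tr}R)-t^2/2+o_p(1),$$
with $N$ a standard normal vector. The characteristic function argument in A.1 gives (10).

*Step 4: part (i).* In both cases $\sum_ld_l\chi_l^2/\kappa\xrightarrow{p}1$: it equals one in Step 2, and has mean one and variance at most $2/\kappa$ in Step 3. So for each fixed $t$, the parameter lies in $\Theta(r,\nu)$ with probability tending to one.

Apply the Hájek–Le Cam theorem to $\check t_n=\sqrt{\mathcal I}(\check\beta-\beta)/b'$, noting that $\sqrt{\mathcal I}(b-\beta)/b'\to t$. Since $V_*((1+\epsilon)\nu)\ge V_*(\nu)/(1+\epsilon)^2$, letting $\epsilon\downarrow0$ gives the bound. We may take $c_0=(1+2\phi_0^2)^{-1}$ in general and $c_0=1$ under balance.

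For normal $\chi_l$ or independent random signs, $E\sum_{i\le n_0}(U\chi)_i^4\le3\sum_{i\le n_0}P_{ii}^2$. In Step 2, fix signs that satisfy this bound without the expectation. In both cases $\max_{i\le n_0}m_i^4/\mu^4=O_p(\max_{i\le n_0}P_{ii}/\kappa)$. This proves the claim about 2SLS 2.

*Step 5: part (ii).* Pass to a subsequence with $\nu\le C\sqrt{1+\kappa}$. Uniform consistency would give $\epsilon_n\downarrow0$ with $\sup_{\Theta(r,\nu)}\Pr(|\check\beta-b|>\epsilon_n)\to0$. Put $\bar\nu=\sqrt{(1+\kappa)/\epsilon_n}$. Eventually $\Theta(r,\bar\nu)\subset\Theta(r,\nu)$, while
$$V_*(\bar\nu)\ge c(1+\kappa)/\bar\nu^2=c\,\epsilon_n\gg\epsilon_n^2.$$
This contradicts part (i) applied to $\bar\nu$.

*Step 6: part (iii).* At $b=0$ the law of $Y$ does not depend on $\pi$. Choose $\pi$ at random so that the $L_0$ variables $X_l$ with $d_l>0$ have means $\pm a$, with independent fair signs and $a^2=\nu/(\sigma^2L_0)$. Then $\|Z_0\pi\|^2=\nu$. Let $N$ be standard normal. Since $\log\cosh t\ge t^2/2-t^4/12$, the Kullback–Leibler divergence of the null law from this mixture is
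$$L_0E\big[a^2/2-\log\cosh(aN)\big]\le L_0a^4/4=O(1).$$
A test with vanishing error probabilities would force this divergence to infinity. ∎
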